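\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}

\title{\bf Path Planning in Unknown Environments with Travel\\ within a Polynomial Factor of the Volume Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far a point robot must travel to reach a target among unknown static obstacles in a known bounded domain $\Omega\subset\mathbb R^n$, given that a path with clearance $L$ exists. Zhai, Egerstedt and Zhou proved that a search on a cubic grid succeeds in finitely many steps. Their grid has about $2.066^n$ points per ball of radius $L$, and later lattice planners retain an exponential overhead. Let $N$ be the volume of $\Omega$ divided by the volume of such a ball. We give a planner that needs only contact sensing, generates $O(n^3\log^2n)N$ vertices and edges, and travels $O(n^5\log^4n)NL$. It is deterministic once a table of sample points is fixed, and with high probability a random table works in all environments at once. In a large cube, with detection radius at most $L/n$, every planner must travel at least $NL/(11n)$ in the worst case. We also show that a change of basis lowers the density of the original grid to $e^{o(n)}$ while keeping its $2n$ search directions. The bounds concern motion and graph size rather than computing time.
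\end{abstract}

\section{Introduction}

This paper concerns a robot that must reach a known target in an $n$-dimensional configuration space $\Omega$ and learns about obstacles only by approaching them. We assume that some path to the target is the center line of an obstacle-free tube of radius $L$. The size of the problem is measured by
\[
N=\frac{\vol\Omega}{\omega_nL^n},
\]
where $\omega_n$ is the volume of the unit ball. Spending a distance $L$ on each ball's worth of volume would cost $NL$, which we call the volume bound. Three difficulties arise in approaching it. First, standard grids cover space inefficiently in high dimensions. Second, even a thin covering does not tell the robot which connections between its points to try. Third, the robot must physically reach each place that it tests, and two nearby places may lie on opposite sides of a wall.

Our starting point is the planner of Zhai, Egerstedt and Zhou \cite{ZEZ}, which grows a tree along the $2n$ coordinate directions with step $l$. Their Theorems 2.1 and 2.2 state that if $l<2L/\sqrt n$, then each tree is finite and reaches the target, and finitely many paths are planned. They give no explicit bound on the number of paths or on the travel. Their grid has more than $\omega_n(\sqrt n/2)^n=(\pi e/2)^{n/2-o(n)}$ points per volume $\omega_nL^n$, and the search may exhaust it.

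Competitive navigation algorithms do bound the travel. Gabriely and Rimon \cite{GR} treat the plane. Brown Kramer and Sabalka \cite{BS} obtain, in each fixed dimension, the optimal order of growth in the length of the shortest path with clearance. They also search a cubic grid, so they inherit its exponential overhead.

Roadmap methods use better point sets. Tsao, Solovey and Pavone \cite{TSP} give upper and lower bounds on the number of samples, with a gap of order $2^n\sqrt n$. Dayan et al.\ \cite{DSPH} use a staggered grid. Panasoff and Solovey \cite{PS} use the lattice $A_n^*$, whose covering density is about $1.193^n$ and whose Voronoi cell has $2^{n+1}-2$ neighbors. They identify the cost of checking edges as the quantity to minimize. Coverings of density $O(n\log n)$ have long been known \cite{Rogers}, and the bound for lattices has fallen from $O(n^2)$ for general bodies \cite{ORW} to the same scale \cite{LL,OAI}. These coverings control the number of vertices, but not the number of edges to be tried.

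Random walks mix in polynomial time in some nonconvex sets \cite{ABGM,VW}. These results require geometric or isoperimetric assumptions on the whole free space.

In this paper we prove a quantitative form of both theorems of \cite{ZEZ}, using a new planner. It has the following features, with absolute constants throughout.
\begin{enumerate}
\item It reaches the target whenever a tube of radius $L$ exists in $\Omega$. The static obstacles can have any shape, and contact sensing suffices.
\item It generates $O(n^3\log^2n)N$ vertices and edges, plans $O(n^4\log^3n)N$ paths, and travels $O(n^5\log^4n)NL$. We know of no earlier travel bound of the form $e^{o(n)}NL$ for arbitrary obstacles.
\item These guarantees hold in every environment for one fixed table of sample points. A random table is suitable with probability at least $1-e^{-nN}$.
\item In large cubes with detection radius at most $L/n$, its worst-case travel is optimal up to a polynomial in $n$, even among randomized planners.
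\end{enumerate}
Separately, we show that the tree search of \cite{ZEZ} stays complete on a suitable skew grid of density $\exp(O(n^{4/5}\log n))$.

Several tools are borrowed. The resampling table and the witness argument follow Moser and Tardos \cite{MT}, and we count witnesses by levels as in \cite{KS}. Adding an edge only between vertices that are far apart in the graph is the greedy spanner rule \cite{ADDJS}, used for roadmaps in \cite{MB}. Random points and balls shrunk by a factor $1-O(1/n)$ appear in \cite{Rogers}, and contacts are used to discard grid cells in \cite{BS}. Our contribution is a volume argument that limits the number of failed tests, together with a schedule that limits the travel between them.

Section \ref{alg} presents the planner and the main theorems. Section \ref{lat} states the result on grids. The proofs are in Section \ref{conv}, and a short conclusion follows.

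\section{Algorithm}\label{alg}

Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be a known bounded open set, and let the obstacles form a fixed, unknown open set $\mathcal O$. We write $B(x,L)$ for the open Euclidean ball. A path $\gamma$ from the start $x_s\notin\mathcal O$ to the target $x_t$ is \emph{$L$-clear} if
\[
B(\gamma(t),L)\subset\Omega\setminus\mathcal O\quad\text{for all }t.
\]
This is the tube hypothesis of \cite{ZEZ}, with the tube required to lie in $\Omega$. We assume that $B(x_s,L)$ and $B(x_t,L)$ lie in $\Omega$, since otherwise no such path exists. In particular $N\ge1$.

When the robot is sent along a polygonal path that misses $\mathcal O$, it arrives. Otherwise it is \emph{blocked}: it stops before entering $\mathcal O$ and records a \emph{contact}, which is a point of the path in $\overline{\mathcal O}$. It can always retrace its steps. A touch sensor, or any positive detection radius, provides this information.

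We fix the parameters
\begin{gather*}
\epsilon=\frac L{4n},\qquad r=L-2\epsilon,\qquad a=\frac L{100n^2},\qquad J=7n,\qquad \Delta=(400n^2+1)^n,\\
k=\left\lceil21\ln\big((2n+2)(8e\Delta)^2\big)\right\rceil,\qquad w=11k(500n^3+1)^n,\qquad D=2\lceil\log_2(2w)\rceil .
\end{gather*}
Both $k$ and $D$ are $O(n\log n)$. Since $(1-\frac1{2n})^n\ge\frac12$, we have
\begin{equation}\label{vol}
\vol\Omega\le2N\omega_nr^n .
\end{equation}

The planner keeps a graph $G=(V,E)$ from which nothing is ever deleted. Let $d(u,v)$ be the least number of edges on a path from $u$ to $v$ in the current graph, or $\infty$ if there is none. The main loop is as follows. Its italicized terms are defined in the next three subsections, and all ties are broken in a fixed order.

\medskip
\noindent\textbf{Algorithm 1.} Begin with $G=(\{x_s\},\emptyset)$ and a stack holding $x_s$, and \emph{repair} the sample. While the stack is nonempty, move to its top vertex $u$ along a path of $G$ with the fewest edges, and perform the first step that applies.
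\begin{enumerate}
\item If a vertex connected to $x_s$ lies in $B(x_t,L)$, go to it, continue straight to $x_t$, and stop.
\item If a \emph{stale} vertex $s$ has $d(u,s)\le4D$, then \emph{retire} $s$ and push it.
\item If a center $z$ is \emph{open} at $u$, then \emph{test} it. If the test adds an edge from $p$ to $q$, push $p$. If the test fails, \emph{resample} $z$ and repair.
\item Pop $u$.
\end{enumerate}
If the stack empties, or the robot is blocked on a straight segment at $x_s$ or to $x_t$, stop and report that no $L$-clear path exists.

\subsection{Graph generating}

Let $B_z$ be the closed ball of radius $r$ about $z$. The \emph{centers} are the points of
\[
Z=\{z\in a\mathbb Z^n:B_z\subset\Omega\}.
\]
They are used only for bookkeeping, and the robot need not visit them. Put $U=\bigcup_{z\in Z}B_z$. Let $z_s\in Z$ be a grid point nearest to $x_s$.

The \emph{table} consists of independent Poisson processes $\Pi_0,\Pi_1,\dots$ on $U$, each of intensity $10k/(\omega_nr^n)$. Every point $p$ carries an independent uniform angle $\alpha_p$. We keep a function $h:U\to\{0,1,\dots\}$, initially zero. A point $p\in\Pi_j$ is \emph{live} when $h(p)=j$. To \emph{resample} $z$ is to increase $h$ by one on $B_z$. Thus each point is live during at most one interval of time.

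A finite set $Y\subset B_z$ is \emph{regular} for $z$ if
\begin{equation}\label{reg}
9k\le|Y|\le11k\qquad\text{and}\qquad|Y\setminus B_{z\pm ae_i}|\le k\quad(1\le i\le n).
\end{equation}
A \emph{repair} repeatedly resamples a center whose live points are not regular, until no such center remains. Then every live point not yet in $V$ is inserted as a vertex. Each new vertex in $B_{z_s}$ is joined to $x_s$ by a straight edge, which lies in $B(x_s,L)$. A vertex that has ceased to be live is \emph{stale} until Step 2 marks it as \emph{retired}. The vertex $x_s$ is neither live nor stale.

All other edges are arcs. Lift a point $p\in B_z$ to
\[
\hat p=\Big(p-z,\ \sqrt{r^2-\|p-z\|^2}\,(\cos\alpha_p,\sin\alpha_p)\Big),
\]
which lies on the sphere of radius $r$ in $\mathbb R^{n+2}$. Given $p,q\in B_z$, divide the shorter great-circle arc from $\hat p$ to $\hat q$ into $J$ equal parts. Project the $J+1$ division points to the first $n$ coordinates and add $z$. We call the results \emph{nodes}, and the polygonal path through them the \emph{$z$-arc} from $p$ to $q$. Almost surely no two lifts are antipodal, so this is well defined. The $z$-arc lies in $B_z$ and has length at most $\pi r$. Each of its points is within $\pi r/(2J)<\epsilon$ of a node.

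\subsection{Path finding}

A vertex $v$ is a \emph{hub} of $z$ if at least $7k$ live points $p\in B_z$ satisfy $d(v,p)\le D$. A center $z$ is \emph{open} at $u$ if it has no hub, it has not been ruled out (see below), and at least $k$ live points $p\in B_z$ satisfy $d(u,p)\le4D$.

To \emph{test} such a center, take $k$ of these points, $p_1,\dots,p_k$. Since $p_i$ is not a hub, \eqref{reg} gives more than $2k$ live points $q\in B_z$ with $d(p_i,q)>D$. We can therefore choose such a partner $q_i$ for each $p_i$ so that all $2k$ points are distinct. For $i=1,\dots,k$, the robot goes from $u$ to $p_i$ in $G$, tries the $z$-arc to $q_i$, and returns to $u$. The first arc that is not blocked is added to $E$, and the test ends. If all $k$ arcs are blocked, the test \emph{fails}.

\subsection{Environment updating}

A center is \emph{ruled out} once it is at distance less than $L-\epsilon$ from a recorded contact. This is the only information that is kept about the obstacles.

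The first contact of a test already rules out the tested center. The test nevertheless continues, because its $k$ contacts together constrain all later tests. Lemma \ref{log} makes this precise.

\subsection{Convergence and complexity}

Below, $C$ denotes an absolute constant.

\begin{theorem}\label{t1}
Fix $\Omega$ and $L$. With probability at least $1-e^{-nN}$, the table is good in the sense of Lemma \ref{good}. For a good table and every $\mathcal O$, $x_s$ and $x_t$ as above, Algorithm 1 stops with
\[
|V|+|E|\le C(n^3\log^2n)N .
\]
If an $L$-clear path exists, the robot reaches $x_t$.
\end{theorem}

\begin{theorem}\label{t2}
For a good table and every $\mathcal O$, $x_s$ and $x_t$ as above, the robot is sent along at most $C(n^4\log^3n)N$ paths. Its total travel is at most $C(n^5\log^4n)NL$.
\end{theorem}

\begin{theorem}\label{t3}
Let $R>0$ and $\Omega=(0,S)^n$ with $S\ge20n(L+R)$. Consider any planner, possibly randomized, that senses only within distance $R$ of the robot and reaches the target whenever an $L$-clear path exists. On some instance with such a path, its expected travel is at least
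\[
\frac{NL}{4n}\Big(1+\frac RL\Big)^{1-n}.
\]
For $R\le L/n$ this is at least $NL/(11n)$.
\end{theorem}

Goodness depends only on $\Omega$ and $L$, and a run reads only a bounded number of layers of a good table. Fixing one such table gives a deterministic planner. We do not construct a table explicitly. We also make no optimality claim for computing time, since the planner inspects up to $n^{O(n)}N$ centers.

\begin{remark}
The clearance need not be known. Define $L_0$ by $\omega_nL_0^n=\vol\Omega$. Run the planner with $L_i=2^{-i/n}L_0$ for $i=0,1,\dots$, using good tables and retracing to $x_s$ after each unsuccessful run. The travel bounds grow geometrically with ratio at least $\sqrt2$, and the first $L_i\le L$ has volume ratio at most $2N$. So the travel bound of Theorem \ref{t2} holds, with a larger $C$, for every $L$ that admits an $L$-clear path.
\end{remark}

\section{Relation to Grid Search}\label{lat}

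The graph generation of \cite{ZEZ} expands vertices by the steps $\pm le_i$ until it connects to the target or exhausts the reachable grid points. Its exponential density comes from the orthogonal basis, and can be removed without adding directions.

\begin{theorem}\label{t4}
For every $n\ge2$ and $L>0$ there is a basis $b_1,\dots,b_n$ of $\mathbb R^n$ with
\[
\frac{\omega_nL^n}{|\det(b_1,\dots,b_n)|}\le\exp(Cn^{4/5}\log n)
\]
and the following property. Whenever an $L$-clear path exists, a polygonal path in $\Omega\setminus\mathcal O$ with steps $\pm b_i$ leads from $x_s$ into $B(x_t,L)$. Hence the graph generation of \cite{ZEZ}, run with these $2n$ steps, reaches the target.
\end{theorem}

\section{Convergence Analysis}\label{conv}

\subsection{Convergence of the algorithm}

We first bound the number of resamplings (Lemmas \ref{node}--\ref{good}) and the size of the graph (Lemma \ref{size}). We then show that the search cannot miss a tube (Lemmas \ref{cubes} and \ref{complete}). Put
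\[
\phi=\frac1{1000k(J+1)},\qquad m=\lceil4N/\phi\rceil=O(nkN).
\]
All sample points below carry their angles.

\begin{lemma}\label{node}
If $p$ and $q$ are independent and uniform in $B_z$, then each node of their $z$-arc is uniform in $B_z$.
\end{lemma}

\begin{proof}
The uniform measure on the sphere in $\mathbb R^{n+2}$ projects to the uniform measure on the ball in $\mathbb R^n$, and the angle in the last two coordinates is uniform and independent of the projection. This is Archimedes' theorem in dimension $n$. Hence $\hat p$ and $\hat q$ are independent and uniform on the sphere. The law of each division point is invariant under rotations, so it is uniform on the sphere, and its projection is uniform in the ball.
\end{proof}

Say that a finite set $Y\subset B_z$ \emph{crosses} a set $A\subset B_z$ if $Y$ contains $k$ disjoint ordered pairs whose $z$-arcs each have a node in $A$.

\begin{lemma}\label{one}
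Let $Y$ be a homogeneous Poisson process on $B_z$ with mean size $10k$, and let $A\subset B_z$ be fixed with $\vol A\le\phi\,\omega_nr^n$. Each of the events ``$Y$ is not regular'' and ``$Y$ crosses $A$'' has probability at most $(8e\Delta)^{-2}$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives
\[
\Pr\big(\big||Y|-10k\big|>k\big)\le2\exp\Big(-\frac{k^2}{20k+2k/3}\Big)\le2e^{-k/21}.
\]
The set $B_z\setminus B_{z\pm ae_i}$ misses $B(z,r-a)$, so its relative volume is at most $na/r<1/100$. The probability that it holds $k$ or more points is at most $(k/10)^k/k!\le e^{-k}$. So $Y$ fails to be regular with probability at most $(2n+2)e^{-k/21}\le(8e\Delta)^{-2}$.

By Lemma \ref{node}, the arc of two independent uniform points has a node in $A$ with probability $\beta\le(J+1)\phi=1/(1000k)$. By the factorial moment formula for Poisson processes, the expected number of sets of $k$ disjoint ordered pairs with this property is
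\[
\frac{(100k^2\beta)^k}{k!}\le(100ek\beta)^k\le e^{-k}\le(8e\Delta)^{-2}.\qedhere
\]
\end{proof}

A \emph{log} is a sequence of $m$ centers $z_1,\dots,z_m$, each labeled ``irregular'' or ``failed''. Repetitions are allowed. For a log, define
\begin{gather*}
h_i(p)=\#\{j<i:p\in B_{z_j}\},\qquad Y_i=\{p\in B_{z_i}:p\in\Pi_{h_i(p)}\},\\
A_i=B_{z_i}\setminus\bigcup\{B_{z_j}:j>i,\ j\text{ failed}\}.
\end{gather*}
The log is \emph{consistent} with the table if $Y_i$ is not regular for each irregular entry, and $Y_i$ crosses $A_i$ for each failed entry. This definition does not involve the environment.

\begin{lemma}\label{log}
If some run performs $m$ resamplings, then some log is consistent with its table.
\end{lemma}

\begin{proof}
List the first $m$ resampled centers. Label an entry ``failed'' if it is the center of a test that has just failed, and ``irregular'' if it is resampled within a repair. Then $Y_i$ is the set of live points in $B_{z_i}$ just before resampling $i$. This settles the irregular entries.

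For a failed entry $i$, each of the $k$ tested arcs contains a contact $y$ and a node $y'$ with $\|y-y'\|<\epsilon$. A later failed center $z_j$ had not been ruled out when its test began, so $\|z_j-y\|\ge L-\epsilon$. Hence $\|z_j-y'\|>r$, and $y'\in A_i$.
\end{proof}

\begin{lemma}\label{good}
Call a table \emph{good} if its layers are finite and disjoint, all its arcs are defined, $|\Pi_0|\le40kN$, and no log is consistent with it. The table is good with probability at least $1-e^{-nN}$.
\end{lemma}

\begin{proof}
Fix a log. If $i<j$ and $p\in B_{z_i}\cap B_{z_j}$, then $h_j(p)>h_i(p)$. So the regions $\{(p,h_i(p)):p\in B_{z_i}\}$ are disjoint in $U\times\{0,1,\dots\}$. It follows that the $Y_i$ are independent homogeneous Poisson processes of mean size $10k$.

The sets $A_i$ of the failed entries are disjoint subsets of $\Omega$, determined by the log. By \eqref{vol}, at most $2N/\phi\le m/2$ of them have volume greater than $\phi\,\omega_nr^n$. Lemma \ref{one} applies to all other entries. Thus the log is consistent with probability at most $(8e\Delta)^{-m}$.

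Next we reduce the number of logs to be considered. Interchanging two adjacent entries with disjoint balls does not change the sets $Y_i$ and $A_i$ attached to any entry. It therefore preserves consistency. Define the level of an entry as one plus the largest level of an earlier entry whose ball meets its own, or as one if there is none. Levels are also preserved by these interchanges. If an entry has level at least that of the next entry, then their balls are disjoint. So we may sort any log by level, and within each level by a fixed order on $Z$.

A sorted log is determined by its labels and by the sets $F_1,F_2,\dots$ of centers at each level. A ball $B_z$ meets the balls of at most $(4L/a+1)^n=\Delta$ centers. Given $F_t$, the set $F_{t+1}$ is therefore contained in a known set of at most $\Delta|F_t|$ centers. Also, a maximal family of disjoint balls $B_z$ has at most $2N$ members by \eqref{vol}, so $|Z|\le2N\Delta\le m\Delta$. Write the indicator vector of $F_1$ in $Z$, then that of $F_2$ among its candidates, and so on, and pad with zeros. This encodes the sets by a binary word of length $2\Delta m$ with $m$ ones. Hence there are at most
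\[
2^m\binom{2\Delta m}{m}\le(4e\Delta)^m
\]
sorted logs, and a consistent log exists with probability at most $2^{-m}$.

Finally, $|\Pi_0|$ has mean at most $20kN$, so it exceeds $40kN$ with probability at most $e^{-6kN}$ by Chernoff's bound. The other conditions hold almost surely, and $2^{-m}+e^{-6kN}\le e^{-nN}$.
\end{proof}

\begin{lemma}\label{size}
With a good table, $|V|\le1+40kN+11km$ and $|E|\le9|V|$ at all times.
\end{lemma}

\begin{proof}
There are fewer than $m$ resamplings, by Lemma \ref{log}. A vertex outside $\Pi_0\cup\{x_s\}$ became live when some center $z$ was resampled, and was inserted at the next completion of a repair. At that moment $B_z$ held at most $11k$ live points. This bounds $|V|$.

An edge at $x_s$ attaches an isolated vertex, and every other edge joins vertices whose distance exceeded $D$. So $G$ has no cycle of length at most $D$. We claim that a subgraph with $\nu\le2w$ vertices has at most $2\nu$ edges. Otherwise, repeatedly deleting vertices of degree at most two leaves a subgraph of minimum degree at least three. In it, the nonbacktracking walks of length $D/2$ from one vertex have distinct endpoints. There are more than $2^{D/2}\ge2w$ of them, a contradiction.

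Partition $\mathbb R^n$ into cubes of side $4nL$, with a uniformly random shift. The endpoints of an arc are within $2L$ of each other, so they are separated with probability at most $2L\sqrt n/(4nL)\le1/2$. Fix a shift for which at least half of the arcs in $E$ have both endpoints in one cube. A cube meets at most $(500n^3+1)^n$ balls $B_z$. It therefore holds at most $w$ live points at the end of any repair.

Suppose that a cube contains $v\ge1$ vertices other than $x_s$. Order them by insertion time and split them into consecutive batches of size $w$, the last possibly smaller. Assign each arc between these vertices to the batch of its later endpoint. Both endpoints were live when the arc was added. So an endpoint from an earlier batch was live when the first vertex of the assigned batch was inserted. Thus the arcs assigned to a batch involve at most $w$ vertices outside it, and none for the first batch. By the claim, the cube has at most
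\[
2\big(v+w(\lceil v/w\rceil-1)\big)\le4v
\]
arcs. There are therefore at most $8|V|$ arcs in all, and at most $|V|$ edges at $x_s$.
\end{proof}

\begin{lemma}\label{cubes}
In the standard tiling by closed cubes, or an invertible affine image of it, the tiles that meet a given path are connected under sharing a facet.
\end{lemma}

\begin{proof}
These finitely many closed tiles cover a connected set. So any two are linked by a chain in which consecutive tiles share a point of the path. The tiles containing a given point are connected under sharing a facet, as one sees by changing one coordinate at a time.
\end{proof}

A resampling on one side of a wall can remove live points on the other side, far away in $G$. The next lemma shows that the robot may ignore this damage until Step 2 finds it nearby.

\begin{lemma}\label{complete}
If an $L$-clear path $\gamma$ exists, the stack never becomes empty.
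\end{lemma}

\begin{proof}
Apply Lemma \ref{cubes} to the cubes of side $a$ centered at the points of $a\mathbb Z^n$. Since $a\sqrt n/2\le\epsilon$, we get grid points $c_0=z_s,c_1,\dots,c_T$ within $\epsilon$ of $\gamma$, with consecutive differences $\pm ae_i$ and $\|c_T-x_t\|\le\epsilon$. They lie in $Z$, and $B_{c_T}\subset B(x_t,L)$. Contacts are at distance at least $L$ from $\gamma$, so no $c_j$ is ever ruled out.

Call a vertex $v$ a \emph{weak hub} of $z$ if at least $7k$ vertices $p\in B_z$ that are live or stale satisfy $d(v,p)\le D$. We prove the following invariant, in which all distances are taken in $G$.
\begin{quote}
For each $j<T$ and each weak hub $v$ of $c_j$, either (i) $v$ is within $3D$ of a vertex on the stack, or (ii) $v$ is within $2D$ of a weak hub of $c_{j+1}$.
\end{quote}
Before the first repair there are no weak hubs. We check each kind of change.

\emph{Changing the sample.} Turning live vertices into stale ones and inserting isolated vertices leaves the weak hubs unchanged.

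\emph{Adding an edge.} Distances can only decrease, so existing weak hubs persist and keep (i) or (ii). A new weak hub has a path of length at most $D$ through the new edge, so it is within $D$ of both endpoints. One endpoint is either $x_s$ or the vertex pushed in Step 3. In both cases it is on the stack, and (i) holds.

\emph{Retiring $s$.} No weak hub is created, and only weak hubs within $D$ of $s$ can be lost. A vertex that relied on one of them for (ii) is within $3D$ of $s$. Since $s$ is pushed, (i) now holds.

\emph{Popping $u$.} Only a weak hub $v$ of $c_j$ with $d(u,v)\le3D$ can be affected. Step 2 did not apply, so no stale vertex is within $D$ of $v$. Hence $v$ is a hub of $c_j$. By \eqref{reg}, at least $6k$ live points of $B_{c_{j+1}}$ are within $D$ of $v$, and thus within $4D$ of $u$. Step 3 did not apply and $c_{j+1}$ is not ruled out, so $c_{j+1}$ has a hub $v'$. Since $6k+7k>11k$, some live point is within $D$ of both $v$ and $v'$. So (ii) holds.

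Now suppose that the stack empties. Then (ii) holds in every case. The vertex $x_s$ is a weak hub of $c_0$, because it is adjacent to all live points of $B_{c_0}$. By induction $c_T$ has a weak hub, so $B_{c_T}$ contains a vertex that is not isolated. Every edge was added at a vertex connected to $x_s$, so this vertex is connected to $x_s$. But then Step 1 would have applied in place of the last pop.
\end{proof}

We can now prove the first two theorems.

\begin{proof}[Proof of Theorem \ref{t1}]
Lemma \ref{good} gives the probability. With a good table there are fewer than $m$ resamplings, so every repair ends. Lemma \ref{size} gives $|V|+|E|=O(nk^2N)=O(n^3\log^2n)N$.

Step 2 occurs at most $|V|$ times. Each test adds an edge or causes a resampling, so Step 3 occurs at most $|E|+m$ times. Step 4 occurs at most $1+|V|+|E|$ times. Hence the algorithm stops after $O(nk^2N)$ iterations.

If an $L$-clear path exists, then $B(x_s,L)$ and $B(x_t,L)$ are free, so the straight segments in them are not blocked. By Lemma \ref{complete}, the algorithm can stop only by reaching $x_t$.
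\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Every edge has length at most $\pi L$, and consecutive stack entries are within $4D$ edges of each other. A push or a pop therefore costs travel at most $4\pi DL$. A test uses $O(k)$ paths and travel at most $2k(4D+1)\pi L$. Step 1 costs at most $(\pi|V|+1)L$. Over $O(nk^2N)$ iterations, this gives $O(nk^3N)$ paths and travel $O(nk^3DNL)$. Both bounds follow from $k,D=O(n\log n)$.
\end{proof}

\subsection{Proof of the lower bound}

Hiding a passage is a standard way to force travel; see \cite{BS}. We use many walls and keep track of the dimension.

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\rho=L+R$ and $t=\lfloor(S/\rho-2)/4\rfloor$. Since $S\ge40\rho$, we have $t\ge S/(5\rho)$. Write points as $(x_1,x')$ with $x'\in\mathbb R^{n-1}$. For $1\le j\le t$, wall $j$ is the slab $|x_1-(4j-1)\rho|<\rho/2$ with the hole $\|x'-y_j\|\le L$ removed. The points $y_j$ are independent and uniform in $[\rho,S-\rho]^{n-1}$, a set of volume at least $0.9S^{n-1}$.

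Let $P_j$ be the section of $\Omega$ at $x_1=(4j+1)\rho$. Put $x_s$ and $x_t$ at the centers of $P_0$ and $P_t$. Moving within these sections and along the axes of the holes gives an $L$-clear path.

Appending a segment of length $\sigma$ to a polygonal path in $\mathbb R^{n-1}$ enlarges its $\rho$-neighborhood by volume at most $\sigma\omega_{n-2}\rho^{n-2}$, where $\omega_0=1$. Set $s=0.4S^{n-1}/(\omega_{n-2}\rho^{n-2})$. By approximation, the closed $\rho$-neighborhood of any path of length at most $s$ has volume at most
\[
\omega_{n-1}\rho^{n-1}+0.4S^{n-1}\le(2\rho)^{n-1}+0.4S^{n-1}\le0.45S^{n-1}.
\]

Fix the planner's random choices and all holes except hole $j$. Consider the run in which wall $j$ is solid. The actual run agrees with it until the robot comes within $R$ of hole $j$, which cannot happen before it reaches $P_{j-1}$. Take the part of the solid run that starts at its first visit to $P_{j-1}$ and has length $s$, or the whole remainder if that is shorter. This part does not depend on $y_j$.

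With probability at least $1/2$, the point $y_j$ lies outside the closed $\rho$-neighborhood of the projection of this part. The actual robot then follows the same part without passing wall $j$. Since it eventually reaches the target, it travels at least $s$ between its first visits to $P_{j-1}$ and $P_j$.

These time intervals are disjoint for different $j$. Using $\omega_n=2\pi\omega_{n-2}/n$, the expected travel is at least
\[
\frac{ts}2\ge\frac{0.08\pi}{n}\cdot\frac{S^n}{\omega_n\rho^{n-1}}\ge\frac{NL}{4n}\Big(\frac L\rho\Big)^{n-1}.
\]
Some choice of holes attains at least this average. For $R\le L/n$ we have $4(\rho/L)^{n-1}\le4e<11$.
\end{proof}

\subsection{Proof of the result on grids}

We use the theorem of Ordentlich, Regev and Weiss \cite{ORW}, in the case of balls: in each dimension $q$ there is a lattice $\Lambda$ whose covering radius $\mu$ satisfies $\omega_q\mu^q/\det\Lambda\le Cq^2$.

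\begin{proof}[Proof of Theorem \ref{t4}]
Let $q=\lfloor n^{1/5}\rfloor$ and write $n=q_1+\dots+q_t$ with $q\le q_j\le2q$. By scaling, assume $L^2=n+30q^4$. Take a lattice $\Lambda_j\subset\mathbb R^{q_j}$ as above, scaled to have covering radius $\mu_j=\sqrt{q_j}$. Let $\Lambda$ be the orthogonal sum of these lattices. Stirling's formula gives
\[
\det\Lambda_j\ge\frac{(2\pi e)^{q_j/2}}{C'q^3},\qquad \omega_nL^n\le(2\pi e)^{n/2}e^{15q^4},
\]
with an absolute constant $C'\ge1$. Hence $\omega_nL^n/\det\Lambda\le e^{15q^4}(C'q^3)^{n/q}$, which is the required density.

We next choose a short basis of each $\Lambda_j$. Centers of touching Voronoi cells are within $2\mu_j$ of each other, so $\Lambda_j$ contains independent vectors $v_1,\dots,v_{q_j}$ of length at most $2\mu_j$. Choose a basis whose first $i$ vectors generate $\Lambda_j\cap\operatorname{span}(v_1,\dots,v_i)$, for every $i$. Its Gram--Schmidt vectors have length at most $2\mu_j$. By subtracting integer multiples of earlier basis vectors, make all Gram--Schmidt coefficients at most $1/2$ in absolute value. Each basis vector then has length at most $2\mu_j\sqrt{q_j}=2q_j$, so the lengths sum to at most $8q^2$. Let $b_1,\dots,b_n$ be the union of these bases.

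Translate so that $x_s=0$, and let $\gamma$ be $L$-clear. Finitely many closed Voronoi cells of $\Lambda$ cover $\gamma$. So there is a sequence of lattice points from $0$ to a lattice point nearest to $x_t$, in which any two consecutive points $v,v'$ are both nearest to a common point $x\in\gamma$. The last point is within $\sqrt n<L$ of $x_t$. It remains to join $v$ to $v'$ inside $B(x,L)$.

We change one block at a time. In block $j$, both $v^{(j)}$ and $v'^{(j)}$ are within $\mu_j$ of $x^{(j)}$, and so is the segment between them. Tile $\mathbb R^{q_j}$ by the basis parallelepipeds centered at the points of $\Lambda_j$. Lemma \ref{cubes} gives a walk from $v^{(j)}$ to $v'^{(j)}$ by basis steps whose vertices are within $4q^2$ of the segment. Meanwhile every other block $i$ stays within $\mu_i$ of $x^{(i)}$. The squared distance from each vertex of the walk to $x$ is thus at most
\[
n+\big(\sqrt{2q}+4q^2\big)^2<n+30q^4=L^2 .
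\]
By convexity, the whole walk lies in $B(x,L)$.
\end{proof}

\section{Conclusion}

For a point robot with detection radius at most $L/n$ in a large cube, the optimal worst-case travel lies between $NL/(11n)$ and $O(n^5\log^4n)NL$. The volume ratio $N$ is therefore unavoidable, but the further exponential factor of grid search is not. The upper bound holds in every bounded domain and needs only contact sensing.

Several questions remain. We have not optimized the power of $n$, and the two bounds separate when the detection radius is comparable to $L$. We also do not know whether the computing time can be reduced to $n^{O(1)}N$, or whether the density in Theorem \ref{t4} can be made polynomial.

\end{document}
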